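# Sharp Win-Rate Certificates for Robust Nash Alignment, With and Without a Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash alignment certifies a policy against every opponent and every preference kernel within Bernoulli-KL distance $\rho$ of a nominal kernel. We ask how weak the best certificate can be, and whether $\rho$ must be chosen in advance. For any nominal kernel, any number of responses and any KL regularization, we prove that the robust value is at least
$$\frac12-\frac{\rho}{2\operatorname{arcosh}(e^{\rho})}.$$
Without regularization, this bound is attained at an unbounded sequence of radii. For $\rho\le0.31$ we find the exact unregularized worst case, in which the robust policy loses half as much as the nominal Nash policy.

We then study the curves of win rates that one policy can certify at all radii simultaneously. Up to scaling, these are exactly the curves of finite area. For curves that decay at least as fast as $1/(1+\rho)$, the critical area is $\pi/2$, up to a boundary term. At large radii, Bradley–Terry kernels are asymptotically the most fragile preferences for every continuous curve of finite area.

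## 1 Introduction

Nash learning from human feedback (NLHF) [14] has a guarantee that needs no assumption on preferences. However many responses there are, and however cyclic their comparisons, some policy wins at least half the time against every opponent. This policy is the maximal lottery of social choice [7].

Ahmed et al. [1] point out that the guarantee refers to an estimated preference kernel, and that a small error can overturn a narrow majority. They call this *fragile consensus*. Their remedy is to maximize the worst-case value over a Bernoulli-KL ball of radius $\rho$, and the optimal value then serves as a certificate.

They do not ask how large that certificate is, and the obvious estimates are weak. The nominal Nash policy may certify nothing once $\rho>\log2$, and the uniform policy on $m$ responses may certify only $1/(2m)$. The radius must also be fixed before training, although their experiments evaluate policies at other radii. This leads to our question: *what replaces the universal constant $1/2$ when preferences are uncertain, and what remains when the amount of uncertainty is unknown?*

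Our answer rests on antisymmetry. Opponents $i$ and $j$ want to move the comparison between them in opposite directions, and no nominal kernel makes both moves cheap. We obtain three kinds of results.

**A dimension-free certificate.** Theorem 1 gives a closed-form lower bound on the robust value, valid at every temperature. The unregularized worst case decays like $(\log 2)/(2\rho)$. Theorem 2 determines the worst case at small radii: exactly without regularization, and to within a factor $1+\rho$ in the loss with it.

**An area law for unknown radii.** Theorem 3 shows that the cost of certifying a curve of win rates is governed by its area, with sharp constants. For example, one policy can certify $c/(1+\rho)$ for all $\rho\le R$ with $c\sim\pi/(2\log R)$, and this is optimal.

**The most fragile preferences.** None of our extremal examples has a cycle. Theorem 4 shows that, at large radii, general preferences are no harder to certify than Bradley–Terry preferences.

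**Related work.** Robust preference games have been studied algorithmically [1] and axiomatically [11]. The closest extremal result we know bounds fractional domination in digraphs [9]. It corresponds to comparisons that are either deterministic or completely unknown. Appendix A gives details and credits the tools we use.

## 2 Preliminaries

**Notation.** Fix a prompt with responses $1,\dots,m$. We write $x,\nu\in\Delta_m$ for the leader and follower policies and $\mu$ for a reference policy of full support. The symbol $\pi$ is the constant $3.14159\ldots$, and logarithms are natural. Let $d(\cdot\|\cdot)$ be the Bernoulli-KL divergence and $H$ the binary entropy. Put
$$f(G):=d\Big(\frac{1+G}2\,\Big\|\,\frac12\Big)=\sum_{n\ge1}\frac{G^{2n}}{2n(2n-1)},\qquad |G|\le1,$$
and let $f^{-1}:[0,\log2]\to[0,1]$ be its nonnegative inverse. Since $f'=\operatorname{artanh}$,
$$zG\le f(G)+\log\cosh z,\quad\text{with equality at }G=\tanh z.\tag{1}$$

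**The robust game.** A *kernel* is a matrix $P\in[0,1]^{m\times m}$ with $P_{ij}+P_{ji}=1$, where $P_{ij}$ is the probability that $i$ is preferred to $j$. The nominal kernel $P^\star$ has entries in $(0,1)$. Following [1, Eqs. (8)–(10)], define for $\tau\ge0$
$$\mathcal P_\rho:=\Big\{P:\sum_{i<j}d(P_{ij}\|P^\star_{ij})\le\rho\Big\},$$
$$g_\tau(x;\rho):=\min_{\nu\in\Delta_m,\;P\in\mathcal P_\rho}\big\{x^\top P\nu-\tau D_{\rm KL}(x\|\mu)+\tau D_{\rm KL}(\nu\|\mu)\big\}.$$
The robust value is $V_\tau(\rho):=\max_{x\in\Delta_m}g_\tau(x;\rho)$. We call $\frac12-g_\tau$ the *loss*. The worst-case win rate, which is the quantity certified in [1, Eq. (11)], is $W(x;\rho):=g_0(x;\rho)$.

**Attacks.** An *attack by $j$* is a vector $q\in[0,1]^m$ with $q_j=\frac12$. Its *cost* is $\sum_i d(q_i\|P^\star_{ij})$. The attacks by $j$ of cost at most $\rho$ are exactly the $j$-th columns of the kernels in $\mathcal P_\rho$. Hence
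$$W(x;\rho)=\min\{\langle x,q\rangle: q\text{ is an attack of cost at most }\rho\}.$$
This formula extends $W$ to all $x\ge0$ as a homogeneous, superadditive function. Response $j$ can be made to beat all others with certainty at the *sure-win cost* $\sigma_j$:
$$\sigma_j:=\sum_{i\ne j}\log\frac1{P^\star_{ji}},\qquad W(x;\rho)\le\frac{x_j}2\quad\text{for }\rho\ge\sigma_j.\tag{2}$$

**Bradley–Terry kernels and ties.** A Bradley–Terry kernel has $P^\star_{ij}=\lambda_i/(\lambda_i+\lambda_j)$ for positive strengths $\lambda$. The *$k$-tie* has $k$ equal strengths. By concavity and symmetry the uniform policy is optimal for it, and an optimal attack splits its budget evenly. So the $k$-tie has
$$V_0(\rho)=\frac12-\frac{k-1}{2k}\,f^{-1}\Big(\frac{\rho}{k-1}\Big),\qquad \rho\le(k-1)\log2.\tag{3}$$

## 3 Certificates at a Known Radius

This section bounds the robust value in terms of the radius and temperature alone. Define $v(0):=\frac12$ and
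$$v(\rho):=\frac12-\frac{\rho}{2\operatorname{arcosh}(e^\rho)},\qquad\rho>0.$$

**Theorem 1 (Universal certificate).** *For all $m$, $P^\star$, $\mu$, $\tau\ge0$ and $\rho\ge0$,*
$$V_\tau(\rho)\ \ge\ v(\rho)\ \ge\ \frac1{3+2\rho/\log2}.$$
*For each integer $k\ge3$ there is a radius $\rho_k$ at which the $k$-tie has $V_0(\rho_k)=v(\rho_k)$, and $\rho_k\to\infty$. For every $\rho>0$, some tie has $V_0(\rho)\le(\log2)/(2\rho)$.*

The certificate therefore stays bounded away from zero as the response set grows. At small radii, which include most training radii used in [1], we can say more.

**Theorem 2 (Small radii).** *For all $m$, $P^\star$ and $\mu$, the following hold.*

*(a) If $\rho\le f(3/4)=0.316\ldots$ and $\tau\ge0$, then $V_\tau(\rho)\ge\frac12-\frac14f^{-1}(\rho)$. The $2$-tie attains equality at $\tau=0$.*

*(b) For all $\rho,\tau>0$,*
$$\frac12-V_\tau(\rho)\le\tau\log\cosh\frac{\sqrt{\rho/8}}{\tau}.$$
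*If $\rho\le\log2$, the right side is at most $1+\rho$ times the optimal loss of the $2$-tie with uniform reference.*

The worst-case loss of unregularized NLHF is $\frac12f^{-1}(\rho)$ (Appendix C), so part (a) says that robust training halves it exactly. Part (b) bounds the entire loss by $\rho/(16\tau)$. For comparison, the approximation term in the guarantee for the proxy game of [1] is at least $\rho/(4\tau)$.

The table evaluates the unregularized formulas to three decimals.

| $\rho$ | Worst case of NLHF | $v(\rho)$ | Upper bound from (3) |
|---|---|---|---|
| 0.05 | 0.343 | 0.422 | 0.422 |
| 0.2 | 0.195 | 0.347 | 0.347 |
| 0.5 | 0.048 | 0.270 | 0.274 |
| 1 | 0 | 0.198 | 0.199 |

## 4 Certificates Without a Radius

A policy that is optimal at radius $\rho_0$ can have win rate zero at radius $2\rho_0+\log4$ (Appendix C). We now ask for one policy with a guarantee at every radius.

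**Definition 1.** A *profile* is a nonincreasing, left-continuous function $w:[0,\infty)\to[0,\infty)$. It is *certifiable* if every nominal kernel, of any size, admits a policy $x$ with $W(x;\rho)\ge w(\rho)$ for all $\rho\ge0$. Its *mass* is
$$M(w):=\sup_{m,P^\star}\ \min\{\|x\|_1: x\ge0,\ W(x;\rho)\ge w(\rho)\text{ for all }\rho\}.$$

A profile is certifiable exactly when $M(w)\le1$. The functional $M$ is monotone, homogeneous and subadditive. For a given kernel, the inner minimization is a convex problem.

**Theorem 3 (Area law).** *(a) Every profile satisfies*
$$\frac2\pi\int_1^\infty w\ \le\ M(w)\ \le\ \frac2{\log2}\int_0^\infty w+3w(0).$$
*(b) There is an absolute constant $C$ such that, if $(1+\rho)w(\rho)$ is nonincreasing, then*
$$\frac2\pi\int_0^\infty w-\frac2\pi w(0)\ \le\ M(w)\ \le\ \frac2\pi\int_0^\infty w+Cw(0).$$

Thus a positive multiple of $w$ is certifiable if and only if $w$ has finite area. In particular no positive multiple of $v$ is certifiable, so not knowing the radius has an unbounded price.

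Both leading constants in (a) are optimal. Part (b) shows this for $2/\pi$. For $2/\log2$, the last claim of Theorem 1 gives $M(\mathbf 1_{[0,R]})\ge2R/\log2$.

**Corollary 1.** *In each case below, let $c$ be the largest constant for which the stated guarantee is always achievable by one policy.*

1. *For $c/(1+\rho)$ at all $\rho\le R$, we have $1/c=\frac2\pi\log(1+R)+O(1)$.*
2. *For $c/(1+\rho)^{1+\varepsilon}$ at all $\rho\ge0$, where $\varepsilon>0$, we have $1/c=\frac2{\pi\varepsilon}+O(1)$.*
3. *For $c/(1+\rho)$ at all $\rho\ge0$, on kernels with $m$ responses, we have $1/c=\frac2\pi\log m+O(1)$.*

The kernel that forces the constant $\pi$ is Bradley–Terry with strengths $1/j^2$. The next theorem shows that this is no accident. Define
$$M_{\rm BT}(w):=\sup_{m,\ \lambda\in(0,\infty)^m}\ 2\sum_{j=1}^m w\Big(\sum_{i\ne j}\log\Big(1+\frac{\lambda_i}{\lambda_j}\Big)\Big).$$
By (2), sure-win attacks on Bradley–Terry kernels already force $M(w)\ge M_{\rm BT}(w)$.

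**Theorem 4 (Bradley–Terry kernels are extremal).** *Let $w$ be a continuous profile of finite area, and let $w_N(\rho):=w(\rho/N)/N$. Then $M(w_N)-M_{\rm BT}(w_N)\to0$ as $N\to\infty$.*

This rescaling preserves area, so for $w$ not identically zero both masses stay bounded away from zero. Their ratio therefore tends to one.

## 5 Conclusion

Under preference uncertainty, the universal win rate $1/2$ becomes $v(\rho)$. When the radius is unknown, it becomes a constraint on the area under the guarantee curve. Ties and Bradley–Terry kernels show that these bounds are sharp in the senses stated above.

We have not found the exact worst-case value at every radius above $0.316$, or at positive temperature. The results of Section 4 concern the win rate without the KL terms.

# Appendix

## A Related Work

**Robust preference games.** The objective and ambiguity set are those of Ahmed et al. [1], who build on robust game theory [2]. Khalaf et al. [11] define robust lotteries for general convex ambiguity sets and study their axioms and computation. Horwitz et al. [10] add risk measures to NLHF. Cai and Zheng [5] prove sharp universal win rates when preferences are known and the policy may return several responses. We know of no earlier sharp, kernel-independent bound on the robust value over a divergence ball.

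**Extremal graph theory.** Harutyunyan et al. [9] show that the fractional domination number of a digraph is at most twice its independence number $\alpha$. If arcs are known outcomes and other pairs are unknown, this gives a win rate of order $1/\alpha$. In our setting each opponent chooses which comparisons to move and how far, so there is no fixed graph. Inequality (5) below plays the role of the Motzkin–Straus inequality [13]. Lemma 2 uses the symmetrization argument of Bollobás [4].

**Guarantees across radii.** Guarantees that degrade with distance from a nominal model appear in [3, 12]. Mixing across scales with summable weights is standard in universal coding [6], and we use it for the upper bound in Theorem 3(a). That argument gives the constant $2/\log2$. The constant $2/\pi$ needs a different one.

**Information inequalities.** Lemma 1 consists of Pinsker-type [15] and Bhattacharyya-type bounds. Lemma 4 is a form of the known Hilbert embedding of the Jensen–Shannon divergence [8]. We prove the versions we need and claim no novelty for them.

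## B Main Results

Given attacks $q_{\cdot j}=(q_{ij})_i$, we write $c_{ij}:=d(q_{ij}\|P^\star_{ij})$. Sums weighted by $x$ run over its support. For $x\in\Delta_m$, put
$$a:=\sum_{i\ne j}x_ix_j,\qquad T:=\sum_{i\ne j}x_i^2x_j.$$

### B.1 Proof of Theorem 1

**Step 1: a self-play inequality.** Let $x\in\Delta_m$, and for each $j$ in its support let $q_{\cdot j}$ be an attack by $j$ of cost at most $\rho$. These attacks need not come from a common kernel. Put $G_{ij}:=1-q_{ij}-q_{ji}$ and
$$\ell:=\frac12-\sum_{i,j}x_ix_jq_{ij}=\frac12\sum_{i\ne j}x_ix_jG_{ij}.$$
Suppose $\ell>0$. Then $a>0$ and $\bar G:=2\ell/a\in(0,1]$.

The function $\sqrt f$ is convex, being the Euclidean norm of the nonnegative convex functions $|G|^n/\sqrt{2n(2n-1)}$. Jensen's inequality, Lemma 1(a) and Cauchy–Schwarz give
$$a\sqrt{f(\bar G)}\le\sum_{i\ne j}x_ix_j\sqrt{f(G_{ij})}\le\sum_{i\ne j}x_ix_j\sqrt{c_{ij}}\le\sqrt T\,\Big(\sum_{i\ne j}x_jc_{ij}\Big)^{1/2}.$$
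Hence
$$a^2f(\bar G)\le\rho T.\tag{4}$$
In particular $\rho>0$. Let $z:=\operatorname{arcosh}(e^\rho)$, so that $\log\cosh z=\rho$. Lemma 2 gives $T\le a(1-a)$, and then (1) and (4) give
$$2\ell z=az\bar G\le af(\bar G)+a\rho\le\rho.$$
Thus $\frac12-\ell\ge v(\rho)$, which also holds when $\ell\le0$. By homogeneity, for every $x\ge0$,
$$\sum_{i,j}x_ix_jq_{ij}\ge v(\rho)\,\|x\|_1^2.\tag{5}$$

**Step 2: a policy that is an average of its worst opponents.** Let $\tau>0$. For a policy $x$ and a kernel $P$, set
$$y_j:=\frac12-\sum_ix_iP_{ij},\qquad Z:=\sum_j\mu_je^{y_j/\tau}.$$
The follower's best response is $\nu_j=\mu_je^{y_j/\tau}/Z$, and
$$\frac12-g_\tau(x;\rho)=\tau D_{\rm KL}(x\|\mu)+\tau\max_{P\in\mathcal P_\rho}\log Z.$$

Map $x$ to the convex hull of the best responses at all maximizing kernels $P$. By Berge's maximum theorem and Carathéodory's theorem, this correspondence has nonempty compact convex values and a closed graph. Kakutani's theorem gives a fixed point.

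So there are a policy $x$ and a finitely supported random maximizer $P$ with $x_j=\mu_j\,\mathbb Ee^{y_j/\tau}/Z$. Here $Z$ is deterministic, because it is the maximum value. Substituting,
$$\frac12-g_\tau(x;\rho)=\tau\sum_jx_j\log\mathbb Ee^{y_j/\tau}.\tag{6}$$

For each $j$, let $q_{\cdot j}$ be column $j$ of a realization of $P$ that maximizes $y_j$. The right side of (6) is at most the corresponding $\ell$, so Step 1 gives $V_\tau(\rho)\ge v(\rho)$. The case $\tau=0$ follows because $|V_\tau-V_0|\le\tau\log(1/\min_j\mu_j)$.

**Step 3: the rational bound.** For $\rho>0$, concavity of the logarithm gives
$$z-\rho=\log\big(1+\sqrt{1-e^{-2\rho}}\big)\ge(\log2)\sqrt{1-e^{-2\rho}}.$$
Also $\rho^2/(1-e^{-2\rho})\le\rho^2+\rho/2\le(\rho+\frac14)^2$. Therefore
$$\frac1{v(\rho)}=2+\frac{2\rho}{z-\rho}\le3+\frac{2\rho}{\log2}\le3(1+\rho).\tag{7}$$

**Step 4: sharpness.** The ratio $(\log\cosh z)/(z\tanh z)$ is continuous and less than $1$. It tends to $\frac12$ as $z\to0$ and to $1$ as $z\to\infty$. For each $k\ge3$ it therefore equals $1-1/k$ at some $z_k$, and $z_k\to\infty$.

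Put $\rho_k:=\log\cosh z_k$ and $G:=\tanh z_k$. By (1), $f(G)=z_kG-\rho_k=\rho_k/(k-1)$. By (3), the $k$-tie has
$$V_0(\rho_k)=\frac12-\frac{k-1}{2k}G=\frac12-\frac{\rho_k}{2z_k}=v(\rho_k).$$

For general $\rho$, take $k=1+\lfloor\rho/\log2\rfloor$. All sure-win costs of the $k$-tie are at most $\rho$, so (2) gives $V_0(\rho)\le1/(2k)\le(\log2)/(2\rho)$. ∎

### B.2 Proof of Theorem 2

**Step 1: part (a).** We may assume $\rho>0$. Let $G_0:=f^{-1}(\rho)\le\frac34$. By Step 2 of B.1, it suffices to prove $\ell\le G_0/4$ in the setting of (4). Suppose instead that $\bar G>G_0/(2a)$.

If $a\le\frac12$, convexity gives $f(\bar G)>\rho/(2a)$. Then (4) gives $T>a/2$, contradicting Lemma 2.

Now let $a>\frac12$. The ratio $Gf'(G)/f(G)$ is increasing on $(0,1)$, since $f$ is a power series with nonnegative coefficients. At $G=\frac34$ it equals
$$\frac{\frac38\log7}{\frac78\log\frac74-\frac18\log4}=2.306\ldots<\frac73.$$
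Hence $f(G)/G^{7/3}$ is nonincreasing on $(0,\frac34]$, and $f(\bar G)>f(G_0/2a)\ge(2a)^{-7/3}\rho$. By (4) and the tangent bound for $t^{-1/3}$ at $t=1$,
$$T>\frac14(2a)^{-1/3}\ge\frac14\Big(1-\frac{2a-1}3\Big)=\frac{2-a}6.$$
This again contradicts Lemma 2. Equality for the $2$-tie is (3).

**Step 2: the bound in (b).** The case $m=1$ is trivial. Otherwise take the full-support policy $x$ and the random kernel from (6). Let $y^\star$ be the value of $y$ at $P^\star$, and put $\xi_j:=(y_j-y_j^\star)/\tau$.

Antisymmetry gives $\langle x,y\rangle=\langle x,y^\star\rangle=0$. So $\langle x,\xi\rangle=0$, and the loss of $x$ is $\tau\sum_jx_j\log\mathbb Ee^{\xi_j}$. Pinsker's inequality and Cauchy–Schwarz give
$$|\xi_j|\le b_j:=\frac1\tau\Big(\frac\rho2\sum_{i\ne j}x_i^2\Big)^{1/2}.$$
Put $b:=\sqrt{\rho/8}/\tau$. Since $T\le\frac14$, we have $\sum_jx_jb_j^2=\rho T/(2\tau^2)\le b^2$.

Bounding the exponential by its chord on $[-b_j,b_j]$ gives
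$$\mathbb Ee^{\xi_j}\le\frac{\sinh b_j}{b_j}\big(b_j\coth b_j+\mathbb E\xi_j\big).$$
Take logarithms, average over $x$, and apply Jensen's inequality to the second factor. The terms $\mathbb E\xi_j$ cancel, leaving
$$\sum_jx_j\log\mathbb Ee^{\xi_j}\le\sum_jx_j\log\frac{\sinh b_j}{b_j}+\log\sum_jx_jb_j\coth b_j.$$
The expansions
$$\log\frac{\sinh t}t=\sum_{n\ge1}\log\Big(1+\frac{t^2}{\pi^2n^2}\Big),\qquad t\coth t=1+\sum_{n\ge1}\frac{2t^2}{t^2+\pi^2n^2}$$
show that both functions are increasing and concave in $t^2$. By Jensen's inequality again, the right side is at most
$$\log\frac{\sinh b}b+\log(b\coth b)=\log\cosh b.$$

**Step 3: the $2$-tie.** With a uniform reference, the uniform policy is optimal by concavity and symmetry. Its loss is $\tau\log\cosh(G/4\tau)$, where $G=f^{-1}(\rho)$.

The series for $f$ gives $G^2/2\le\rho\le G^2/2+G^4/4$. Hence $2\rho\le(1+\rho)G^2$, that is, $b^2\le(1+\rho)(G/4\tau)^2$. The claim follows because $t\mapsto\log\cosh\sqrt t$ is increasing, concave and zero at $0$. ∎

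### B.3 Proof of Theorem 3 and Corollary 1

**Step 1: the lower bounds.** Take the Bradley–Terry kernel with $\lambda_j=j^{-2}$ for $j\le m$. Euler's product for $\sinh$ gives
$$\sigma_j=\sum_{i\ne j}\log\Big(1+\frac{j^2}{i^2}\Big)\le\log\frac{\sinh\pi j}{2\pi j}\le\pi j-\log4\pi\le1+\pi(j-1).$$
By (2), any feasible $x$ has $x_j\ge2w(1+\pi(j-1))$. Since $w$ is nonincreasing,
$$\|x\|_1\ge\frac2\pi\int_1^{1+\pi m}w.\tag{8}$$
Letting $m\to\infty$ proves the lower bound in (a). The lower bound in (b) follows from $\int_0^1w\le w(0)$.

**Step 2: a tight solution has bounded mass at each scale.** In Steps 2–4 we prove that
$$M\Big(\frac{\mathbf 1_{[0,R]}(\rho)}{1+\rho}\Big)\le\frac2\pi L+O(1),\qquad L:=\log(1+R),\tag{9}$$
where all implied constants are absolute.

Fix a kernel and apply Lemma 3 to half of this profile. We get a feasible $x\ge0$, and for each $j$ in its support a tight attack $q_{\cdot j}$ of some cost $\rho_j$. Since $\langle x,q_{\cdot j}\rangle\ge x_j/2>0$, we have $\rho_j\le R$. With $u_j:=\log(1+\rho_j)\in[0,L]$, tightness gives
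$$\sum_ix_iq_{ij}=\tfrac12e^{-u_j},\qquad x_j\le e^{-u_j}.\tag{10}$$
Let $X:=\|x\|_1$. We must show that $X\le L/\pi+O(1)$.

Consider a nonempty set $U=\{j:u\le u_j\le u+1\}$, of mass $x(U)$. Apply (5) and (7) to the restriction of $x$ to $U$:
$$\frac{x(U)^2}{3e^{u+1}}\le\sum_{i,j\in U}x_ix_jq_{ij}\le\tfrac12e^{-u}\,x(U).$$
Thus $x(U)\le3e/2<5$. Summing over unit intervals, for all $u\in\mathbb R$ and $\theta>0$,
$$\sum_jx_je^{-\theta|u_j-u|}\le\frac{10}{1-e^{-\theta}}.\tag{11}$$

**Step 3: different scales compete for the same budget.** We have $\rho_j\le e^{u_j}$, and $x_ie^{u_i}\le1$ by (10). Therefore
$$X\ge\sum_jx_je^{-u_j}\rho_j\ge\sum_{i,j}x_ix_je^{u_i-u_j}c_{ij}=\sum_{i,j}x_ix_j\,\frac{e^{u_i-u_j}c_{ij}+e^{u_j-u_i}c_{ji}}2.$$
Let $K_{ij}:=K(u_i-u_j)$, with $K$ as in Appendix D. The last fraction is nonnegative, and by Lemma 1(b) it is at least $K_{ij}-\sqrt{q_{ij}}-\sqrt{q_{ji}}$. Hence
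$$X\ge\sum_{i,j}x_ix_jK_{ij}-2\sum_{i,j}x_ix_j\min\{K_{ij},\sqrt{q_{ij}}\}.$$

The minimum is at most $K_{ij}^{1/2}q_{ij}^{1/4}$. By Hölder's inequality,
$$\sum_ix_iK_{ij}^{1/2}q_{ij}^{1/4}\le\Big(\sum_ix_iK_{ij}^{2/3}\Big)^{3/4}\Big(\sum_ix_iq_{ij}\Big)^{1/4}=O(e^{-u_j/4}).$$
Here the first factor is $O(1)$ by Lemma 4 and (11), and the second is given by (10). Summing over $j$ and using (11) again,
$$\sum_{i,j}x_ix_jK_{ij}\le X+O(1).\tag{12}$$

**Step 4: completing the square.** Let $F(t):=\sum_jx_j\kappa(t-u_j)$, with $\kappa$ from Lemma 4. That lemma and (12) give $\int_{\mathbb R}F^2\le X+O(1)$. Together with (11), it also gives
$$\int_0^LF\ge\sqrt\pi X-\sum_jx_j\big(e^{-u_j}+e^{-(L-u_j)}\big)=\sqrt\pi X-O(1).$$
Consequently
$$0\le\int_0^L\Big(F-\frac1{\sqrt\pi}\Big)^2\le X-2X+\frac L\pi+O(1).$$
So $X\le L/\pi+O(1)$, which proves (9).

**Step 5: general profiles.** Suppose $w=\int_0^{w(0)}w_t\,dt$, where the profiles $w_t$ are bounded by $1$ and nonincreasing in $t$. We claim that
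$$M(w)\le\int_0^{w(0)}M(w_t)\,dt.\tag{13}$$
Indeed, for $h=w(0)/n$ we have $w\le h+h\sum_{k=1}^{n-1}w_{kh}$. On a fixed kernel, the vector $2h\mathbf 1$ certifies the constant $h$. The mass needed for $w$ on that kernel is thus at most $2mh+\int_0^{w(0)}M(w_t)\,dt$. Letting $n\to\infty$ proves (13).

For the upper bounds we may assume that $w$ has finite area. For (a), let $R_t:=\sup\{\rho:w(\rho)\ge t\}$ and $w_t:=\mathbf 1_{[0,R_t]}$. Theorem 1 gives $M(w_t)\le3+2R_t/\log2$, and $\int R_t\,dt=\int w$. Now apply (13).

For (b), let $R_t:=\sup\{\rho:(1+\rho)w(\rho)\ge t\}$ and $w_t:=\mathbf 1_{[0,R_t]}/(1+\rho)$. Then $\int\log(1+R_t)\,dt=\int w$, and the bound follows from (9) and (13).

**Step 6: the corollary.** Items 1 and 2 are instances of (b). For item 3, (8) gives the lower bound on $1/c$. For the upper bound, take a solution from (9) with $R=m$ and add $\frac2m\mathbf 1$. This extra vector has mass $2$ and certifies $1/m$ at every radius. ∎

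### B.4 Proof of Theorem 4

**Step 1: truncation.** Write $w=(w-\varepsilon)_++\min\{w,\varepsilon\}$. By Theorem 3(a), the rescaled second term has mass at most
$$\frac2{\log2}\int\min\{w,\varepsilon\}+3\varepsilon\qquad(N\ge1).$$
This tends to $0$ with $\varepsilon$. It therefore suffices to fix $\varepsilon>0$ and bound the mass of the rescaled first term by $M_{\rm BT}(w_N)+o(1)$. Below, implied constants and rates depend only on $w$ and $\varepsilon$.

Fix a kernel and apply Lemma 3 to the rescaled first term. For $j$ in the support of the resulting $x$,
$$0<\frac{x_j}2\le\sum_ix_iq_{ij}=w_N(\rho_j)-\frac\varepsilon N\le\frac{w(0)}N.\tag{14}$$
Thus $w(\rho_j/N)>\varepsilon$, which forces $\rho_j=O(N)$. By (5), (7) and (14), $X:=\|x\|_1=O(1)$.

**Step 2: sampling responses.** Include each $j$ of the support in a random set $U$, independently, with probability
$$\theta_j:=\frac{x_j}{2w_N(\rho_j)}\le\min\Big\{1,\frac{Nx_j}{2\varepsilon}\Big\}.$$
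Let $\eta:=1/N\le\frac14$, and equip $U$ with the kernel $\widetilde P_{ij}:=(1-2\eta)P^\star_{ij}+\eta$. Since $\widetilde P_{ji}\ge\max\{\eta,(1-2\eta)P^\star_{ji}\}$,
$$\log\frac1{\widetilde P_{ji}}\le q_{ij}\log\frac1\eta+(1-q_{ij})\log\frac1{P^\star_{ji}}+4\eta.$$
The middle term is at most $c_{ij}+H(q_{ij})$. Also $H(q)\le q\log\frac1\eta+2\eta$, because $d(q\|\eta)\ge0$. So the sure-win cost of $j\in U$ under $\widetilde P$ is at most $\rho_j+D_j$, where
$$D_j:=\sum_{i\in U\setminus\{j\}}\Big(2q_{ij}\log N+\frac6N\Big).$$
The variable $D_j$ is independent of the event $j\in U$. By (14) and $X=O(1)$, we have $\mathbb ED_j=O(\log N)$.

**Step 3: passing to Bradley–Terry.** By Lemma 5, each nonempty realization of $U$ carries a Bradley–Terry kernel with sure-win costs at most $\rho_j+D_j$. Hence
$$M_{\rm BT}(w_N)\ge\mathbb E\sum_{j\in U}2w_N(\rho_j+D_j)=\sum_j2\theta_j\,\mathbb Ew_N(\rho_j+D_j).$$
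The function $w$ is bounded and uniformly continuous, and $\mathbb ED_j/N\to0$ uniformly. Therefore $\mathbb Ew_N(\rho_j+D_j)\ge w_N(\rho_j)-o(1/N)$.

Since $\sum_j\theta_j=O(N)$, we obtain $M_{\rm BT}(w_N)\ge X-o(1)$, uniformly over kernels. ∎

## C Comparisons with Standard NLHF

**The nominal policy.** Let $x$ be a maximal lottery for $P^\star$, so that $\sum_ix_iP^\star_{ij}\ge\frac12$ for every $j$. For an attack $q$ by $j$ of cost at most $\rho\le\log2$, joint convexity gives
$$d\Big(\sum_ix_iq_i\,\Big\|\,\sum_ix_iP^\star_{ij}\Big)\le\rho.$$
It follows that $W(x;\rho)\ge\frac12-\frac12f^{-1}(\rho)$.

This cannot be improved. With two responses and $P^\star_{12}>\frac12$, the maximal lottery is $(1,0)$, and its worst-case win rate tends to this bound as $P^\star_{12}\downarrow\frac12$. For $\rho>\log2$, its worst-case win rate is eventually zero.

**A robust policy at the wrong radius.** Given $\rho_0>0$, take two responses and $p=P^\star_{12}>\frac12$ with $4p(1-p)=e^{-2\rho_0}$. Then $d(\frac12\|p)=\rho_0$, so $(1,0)$ certifies $\frac12$ at radius $\rho_0$. Every other policy wins less than half the time against response $1$ under $P^\star$, so $(1,0)$ is the unique optimum. By (2), its win rate is zero from radius $\sigma_2=2\rho_0+\log4p<2\rho_0+\log4$ onward.

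## D Auxiliary Lemmas

For $A,B\ge0$ and $u\in\mathbb R$, define
$$\Phi(A,B):=A\log\Big(1+\frac BA\Big)+B\log\Big(1+\frac AB\Big),\qquad K(u):=\tfrac12\Phi(e^u,e^{-u}),$$
with $\Phi=0$ when $AB=0$.

**Lemma 1 (Two attacks on one comparison).** *Let $p\in(0,1)$ and $q,q'\in[0,1]$. Put $c=d(q\|p)$ and $c'=d(q'\|1-p)$. Then:*

*(a) $\sqrt c+\sqrt{c'}\ge2\sqrt{f(1-q-q')}$;*

*(b) $\frac12(e^uc+e^{-u}c')\ge K(u)-\sqrt q-\sqrt{q'}$ for all $u\in\mathbb R$.*

*Proof.* For $t\in(0,1)$, let $\bar p:=tq+(1-t)(1-q')$ and
$$I_t:=H(\bar p)-tH(q)-(1-t)H(1-q').$$
This is the mutual information of a binary channel. Since $c'=d(1-q'\|p)$, we have $tc+(1-t)c'=I_t+d(\bar p\|p)\ge I_t$.

(a) Let $G:=|1-q-q'|$, which we may assume is positive. Put $\alpha:=2q-1$ and $\beta:=1-2q'$, so that $|\alpha-\beta|=2G$. Taylor's formula gives
$$I_t=tf(\alpha)+(1-t)f(\beta)-f\big(t\alpha+(1-t)\beta\big)=\int\Lambda f''.$$
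Here $\Lambda$ is the tent function supported between $\alpha$ and $\beta$, with peak height $h=2t(1-t)G$ at $t\alpha+(1-t)\beta$.

For $\theta\in(0,1)$, the set $\{\Lambda>\theta h\}$ is an interval of length $2G(1-\theta)$. The function $f''(y)=1/(1-y^2)$ increases with $|y|$, so among intervals of a given length the centered one has the least integral. Therefore
$$I_t\ge h\int_0^12f'\big(G(1-\theta)\big)\,d\theta=4t(1-t)f(G).$$
Thus $c/(1-t)+c'/t\ge4f(G)$. The infimum of the left side over $t$ is $(\sqrt c+\sqrt{c'})^2$.

(b) Let $A=e^u$, $B=e^{-u}$ and $t=A/(A+B)$. Writing $I_t$ as input entropy minus conditional entropy gives
$$(A+B)I_t=\Phi(A,B)-\Phi\big(Aq,B(1-q')\big)-\Phi\big(A(1-q),Bq'\big).$$
Since $\log(1+s)\le\sqrt s$, we have $\Phi(A',B')\le2\sqrt{A'B'}$ for all $A',B'\ge0$. As $AB=1$, the subtracted terms are at most $2\sqrt q$ and $2\sqrt{q'}$. ∎

**Lemma 2 (Simplex inequalities).** *Every $x\in\Delta_m$ satisfies $T\le\min\{a(1-a),\,a/2,\,(2-a)/6\}$.*

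*Proof.* Cauchy–Schwarz gives $\sum x_j^3\ge(\sum x_j^2)^2$, so $T=\sum x_j^2-\sum x_j^3\le a(1-a)$. Also $T=\sum_{i<j}x_ix_j(x_i+x_j)\le a/2$.

In terms of elementary symmetric polynomials, $a=2e_2$ and $T=e_2-3e_3$. The third bound therefore reads $1-4e_2+9e_3\ge0$. Take a minimizer of this expression with the smallest support.

If two positive coordinates vary with their sum fixed, the expression is affine in their product. Its slope is negative, since otherwise merging them would give a minimizer with smaller support. So all positive coordinates are equal. With $k$ of them, the expression is $(k-2)(k-3)/(2k^2)\ge0$. ∎

**Lemma 3 (Tight solutions).** *For every nominal kernel and profile $w$, there is $x\ge0$ with $W(x;\rho)\ge w(\rho)$ for all $\rho$ and with the following property. For each $j$ with $x_j>0$, some attack $q_{\cdot j}$ by $j$, of cost $\rho_j$, satisfies $\sum_ix_iq_{ij}=w(\rho_j)$.*

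*Proof.* Let $r_j(x)$ be the minimum of $\langle x,q\rangle-w(\operatorname{cost}(q))$ over attacks $q$ by $j$. The minimum is attained because $w$ is upper semicontinuous. The function $r_j$ is Lipschitz, and $r_j(x)\ge x_j/2-w(0)$.

Hence $x\mapsto\big((x_j-2r_j(x))_+\big)_j$ maps $[0,2w(0)]^m$ continuously into itself. At a Brouwer fixed point, $r_j(x)\ge0$ for all $j$, with equality when $x_j>0$. Feasibility follows because $w$ is nonincreasing. ∎

**Lemma 4 (Gram representation).** *Let $\kappa(t):=e^{-t}(1-e^{-e^{2t}})$. Then $0\le\kappa(t)\le e^{-|t|}$, $\int_{\mathbb R}\kappa=\sqrt\pi$, and*
$$K(u-u')=\int_{\mathbb R}\kappa(t-u)\,\kappa(t-u')\,dt.$$
*In particular, $K(u)\le(1+|u|)e^{-|u|}$.*

*Proof.* The bound on $\kappa$ follows from $1-e^{-s}\le\min\{1,s\}$. Substituting $s=e^t$ and integrating by parts,
$$\int\kappa=\int_0^\infty\frac{1-e^{-s^2}}{s^2}\,ds=2\int_0^\infty e^{-s^2}ds=\sqrt\pi.$$
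Next,
$$\Phi(A,B)=\int_0^\infty(1-e^{-As})(1-e^{-Bs})\,\frac{ds}{s^2}.$$
Indeed, both sides vanish as $A\to0$, and by Frullani's integral both have $A$-derivative $\log(1+B/A)$.

Now take $A=e^{-2u}$, $B=e^{-2u'}$ and $s=e^{2t}$, and use the homogeneity of $\Phi$. This gives the representation. The last claim follows from $\int e^{-|t-u|-|t|}dt=(1+|u|)e^{-|u|}$. ∎

**Lemma 5 (Bradley–Terry kernels minimize sure-win costs).** *For every kernel $P$ with entries in $(0,1)$, there is a Bradley–Terry kernel $Q$ on the same responses with $\sigma_j(Q)\le\sigma_j(P)$ for all $j$.*

*Proof.* Minimize $\max_j\{\sigma_j(Q)-\sigma_j(P)\}$ over kernels $Q$ with entries in $(0,1)$. The objective tends to infinity at the boundary and vanishes at $P$. So it has an interior minimizer, with value at most $0$.

Each $\sigma_j$ is convex and differentiable, so at the minimizer $\sum_j\lambda_j\nabla\sigma_j(Q)=0$ for some $\lambda\in\Delta_m$. In the coordinate $Q_{ij}$, this reads $\lambda_i/Q_{ij}=\lambda_j/Q_{ji}$. Hence every $\lambda_j$ is positive and $Q_{ij}=\lambda_i/(\lambda_i+\lambda_j)$. ∎
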